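\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathtools,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\allowdisplaybreaks

\begin{document}

\title{A Fourth-Root Law for Quantum Memory in\\ Heisenberg-Limited Channel Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential strategy for estimating a quantum channel carries a quantum memory from one channel use to the next. We study how the size of this memory limits precision in the Heisenberg regime, where the right logarithmic derivative (RLD) Fisher information is infinite. We show that a strategy with bounded memory acts, on average over its channel uses, like an error-correcting code. This gives a single-letter asymptotic minimax bound for every finite-dimensional analytic channel family and every fixed ancilla dimension. We then consider tomography of channels from dimension $d$ to dimension $d_B\geq2$ with Kraus rank $r=d/d_B$. With $m\geq C\log d$ qubits of memory and accuracy $\varepsilon\leq d^{-C}$, the optimal number of channel uses is $(d^2/\varepsilon)(1+r^2/m)^{1/4}$, up to factors polylogarithmic in $d$. This holds in both the diamond norm and the Choi trace norm.
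\end{abstract}

\tableofcontents

\section{Introduction}

The error in estimating a quantum channel from $n$ uses typically decays as $1/\sqrt n$. For some channels it decays as $1/n$, which is called Heisenberg scaling. Katariya and Wilde \cite{KW} proved a single-letter bound on multiparameter channel estimation in terms of the RLD Fisher information. It applies to all sequential strategies, and it excludes Heisenberg scaling whenever that information is finite.

Their bound says nothing when Heisenberg scaling is possible. It also takes the same value whether the strategy stores one qubit or arbitrarily many. Heisenberg-limited protocols rely on long coherent storage, so one would like to know how much they have to store.

We answer this question, up to logarithmic factors, for high-precision tomography. A channel from dimension $d$ to dimension $d_B\geq 2$ has Kraus rank $r\geq d/d_B$. Tomography of channels of rank at most $r$ has Heisenberg scaling exactly when equality holds \cite{CGOYZ,CO}. For this class, with $m\geq C\log d$ qubits of memory and accuracy $\varepsilon\leq d^{-C}$, Theorem~\ref{thm:tomo} shows that the optimal number of uses is
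\begin{equation}\label{eq:law}
n=\widetilde\Theta\!\left(\frac{d^2}{\varepsilon}\Big(1+\frac{r^2}{m}\Big)^{1/4}\right),
\end{equation}
where the tilde hides powers of $\log d$ only. Up to these factors, logarithmic memory increases the number of uses by $\sqrt r$, and $r^2$ qubits are necessary and sufficient to remove the increase, however large $d_B$ is. The lower bound permits unlimited classical memory, arbitrary adaptive control, and a quantum memory that is never reset.

The method of the lower bound applies to every analytic channel family. It gives a single-letter asymptotic bound for each fixed ancilla dimension (Theorem~\ref{thm:general}). The role of the Fisher information is played by the \emph{code width}, the largest average signal that an error-correcting code receives from a random direction in parameter space. In particular, Heisenberg scaling with a given ancilla requires an exact code that fits in the probe and that ancilla.

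The exponent in \eqref{eq:law} comes from two competing effects. A code that leaves the environment maximally mixed on $k$ of its $r$ dimensions sees a corner of a random generator, of relative norm $\sqrt{k/r}$. Decoupling from those dimensions also reduces the typical signal to $1/\sqrt{rk}$, and $m$ qubits can amplify this by a factor of order at most $\sqrt m$. The two limits meet at $k=\sqrt m$.

\section{Channel Estimation with Bounded Memory}

The channel and the strategy act on finite-dimensional systems. We write $\|\cdot\|$ for the operator norm and $\ket\Phi$ for a normalized maximally entangled vector, and $\log$ has base two. The letters $c,C$ denote positive absolute constants that may change between occurrences.

An \emph{analytic family} of channels has the form
\begin{equation}
\mathcal N^{\theta}_{A\to B}(\rho)=\Tr_E[U_\theta\rho U_\theta^\dagger],
\end{equation}
where the isometry $U_\theta:A\to BE$ is real analytic in $\theta\in\mathbb R^D$ near zero. We set $r=\dim E$.

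A sequential strategy with $n$ uses consists of instruments $\mathcal S^0,\dots,\mathcal S^n$ with finite outcome sets. The first prepares a state of an ancilla $R$ and the probe $A$. After use $t<n$, the instrument $\mathcal S^t$ maps $RB$ to $RA$, and $\mathcal S^n$ is a measurement. Each instrument may depend on all earlier outcomes, and the estimate is a function of the outcomes. If $\dim R=a$, we say that the strategy has ancilla dimension $a$ and
\begin{equation}
m=\log M,\qquad M=\dim(RA),
\end{equation}
qubits of memory. The instruments are otherwise unrestricted.

For tomography, fix $d_B\geq2$ and $d=d_Br$. The channels from dimension $d$ to dimension $d_B$ with Kraus rank $r$ are the maps $\Tr_E[U\,\cdot\,U^\dagger]$ with $U$ unitary on $A=BE$. Let $n_\diamond(\varepsilon,m)$ be the least $n$ for which a strategy with at most $m$ qubits estimates every such channel within $\varepsilon$ in diamond norm, with probability at least $2/3$. Define $n_1(\varepsilon,m)$ in the same way using the trace norm of normalized Choi states. Then $n_1\leq n_\diamond$.

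With an unrestricted ancilla, Heisenberg scaling is characterized by the Kraus-span condition and attained by error correction \cite{DCS,ZZPJ,ZJ}. Multiparameter codes were developed in \cite{GZJD}, and the bound of \cite{KW} was sharpened in \cite{AD}. Limits under restricted control were obtained in \cite{Zhou24}. Fisher information can misrepresent the dependence of the Heisenberg limit on the number of parameters \cite{GD}, so we work with minimax error.

Unitary tomography ($r=1$) takes $\Theta(d^2/\varepsilon)$ uses and needs no ancilla \cite{HKOT}, although memory matters if adaptivity is forbidden \cite{NonAd}. With unlimited memory, the same count holds in Choi trace norm for every $r=d/d_B$ \cite{CYZ,CGOYZ}. Chen and Oufkir \cite{CO} completed the unrestricted theory and asked for the tradeoff between uses and memory. Equation~\eqref{eq:law} addresses their question in the Heisenberg regime.

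In the $1/\varepsilon^2$ regime, the cost of general process tomography without memory is known \cite{BGM}. State tomography with measurements on blocks of $t\leq d^2$ copies obeys a $t^{-1/2}$ law \cite{CLL,PSW,KLMR}. Lower bounds for estimating properties of states with persistent memory appear in \cite{TS}.

\section{Code Width}

Define the generator
\begin{equation}
H(\theta)\coloneqq-iU_0^\dagger\sum_{j=1}^D\theta_j\,\partial_jU\big|_{0}.
\end{equation}
It is Hermitian for real $\theta$. A \emph{code} is an isometry $V:L\to RA$ that satisfies the Knill--Laflamme condition \cite{KL}: for some state $\sigma$ of $E$,
\begin{equation}\label{eq:KL}
V^\dagger U_0^\dagger O_EU_0V=\Tr[\sigma O]\,I_L\qquad\text{for all operators $O$ on $E$.}
\end{equation}
Throughout, $g$ is a standard Gaussian vector in $\mathbb R^D$. The \emph{code width} at ancilla dimension $a$ is
\begin{equation}
w_a\coloneqq\sup_{V:\ \dim R=a}\ \E\,\min_{\mu\in\mathbb R}\big\|V^\dagger H(g)V-\mu I\big\|.
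\end{equation}
This quantity refers to a single channel use. The code is chosen before the direction $g$ is drawn.

The \emph{tomographic family} has $A=BE$, $D=d^2$, and
\begin{equation}\label{eq:tomofamily}
U_\theta=e^{iH(\theta)},\qquad H(\theta)=d^{-1/2}\sum_j\theta_jh_j,
\end{equation}
where $\{h_j\}$ is a Hilbert--Schmidt orthonormal basis of Hermitian operators. Then $H(g)$ belongs to the Gaussian unitary ensemble, and $\E\|H(g)\|\leq C$.

\begin{proposition}\label{prop:width}
For the tomographic family, let $V$ be a code with any ancilla and $\dim L\leq2^m$, where $m\geq1$. Then
\begin{equation}
\E\|V^\dagger H(g)V\|\leq C\,m^{1/4}\sqrt{\frac{\log(2r)}{r}}.
\end{equation}
\end{proposition}

\begin{proof}
Write $H(g)=(G+G^\dagger)/\sqrt2$, where $G$ has independent complex Gaussian entries of variance $1/d$. It suffices to bound $\E\|V^\dagger GV\|$.

Let $\sigma_1\geq\sigma_2\geq\cdots$ be the eigenvalues of $\sigma$, so that $\sigma_b\leq1/b$. Set $k=\lceil\sqrt m\,\rceil$. Let $P$ project onto the first $\min(k,r)$ eigenvectors, and let $Q=I-P$. We bound the blocks of $G$ separately.

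\emph{The block $PGP$.} This is a Gaussian matrix of size at most $kd_B$, so $\E\|PGP\|\leq C\sqrt{k/r}$.

\emph{The block $QGQ$.} By \eqref{eq:KL}, $V=\sum_b\sqrt{\sigma_b}\,W_b\otimes\ket b$, where the $W_b:L\to RB$ are isometries with orthogonal ranges and the sum is over $\sigma_b>0$. Thus $V^\dagger QGQV$ is a Gaussian series with coefficients
\[
Z_{xb,yb'}=\sqrt{\sigma_b\sigma_{b'}/d}\;W_b^\dagger\ket x\!\bra y_BW_{b'},\qquad b,b'>k.
\]
Since $\sum_{b>k}\sigma_bW_bW_b^\dagger\leq I/k$, both $\sum Z^\dagger Z$ and $\sum ZZ^\dagger$ are at most $I/(rk)$. A Gaussian series of $N\times N$ matrices with both sums at most $vI$ has expected norm at most $C\sqrt{v\log(2N)}$ \cite{Tropp}. This block therefore contributes at most $C\sqrt{m/(rk)}\leq C\sqrt{k/r}$.

\emph{The blocks $PGQ$ and $QGP$.} By symmetry we treat only the first. For $j\geq0$ let $k_j=2^jk$, let $Q_j$ project onto the eigenvectors with indices in $(k_j,2k_j]$, and put $s_j=\|\sigma Q_j\|$. We have $k_0s_0\leq1$, and $k_js_j\leq2\Tr[\sigma Q_{j-1}]$ for $j\geq1$. Hence
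\begin{equation}\label{eq:dyadic}
\sum_jk_js_j\leq3.
\end{equation}
Fix a nonempty block $j$. Let $X=B\otimes\operatorname{ran}Q_j$, of dimension $\ell\leq d_Bk_j$, and let $Y=PGQ_jV$.

Represent the Gaussian entries in the bosonic vacuum as $d^{-1/2}(\mathsf a^\dagger_{\mu\nu}+\mathsf b_{\mu\nu})$, where $\mathsf a$ and $\mathsf b$ are independent annihilation operators. Here $\mu$ runs over a basis of $B\otimes\operatorname{ran}P$ and $\nu$ over a basis of $X$. This splits $Y$ into a creation part $Y_+$ and an annihilation part $Y_-$.

Let $p=\lceil m\rceil\leq k^2$, and let $\Pi_p$ project onto states with at most $p$ particles. Only these states contribute between the factors $Y^\dagger Y$ in the vacuum expectation of $(Y^\dagger Y)^p$. Therefore
\begin{equation}\label{eq:fock}
\E\|Y\|\leq\big(\E\Tr(Y^\dagger Y)^p\big)^{1/2p}\leq\sqrt2\,\|Y\Pi_p\|.
\end{equation}

Every positive operator $O$ on $X$ and the Fock space satisfies $O\leq d_BI_B\otimes\Tr_BO$. Together with \eqref{eq:KL}, this gives
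\begin{equation}\label{eq:dom}
V^\dagger OV\leq d_Bs_j\,I_L\otimes\Tr_XO.
\end{equation}
Apply \eqref{eq:dom} to $O=\sum\ket\nu\!\bra{\nu'}\otimes\mathsf b_{\mu\nu}^\dagger\mathsf b_{\mu\nu'}$, whose partial trace is a number operator. We obtain
\[
\|Y_-\Pi_p\|^2\leq s_jp/r\leq k\,k_js_j/r.
\]

For the creation part, normal ordering gives
\[
Y_+^\dagger Y_+=\frac1dV^\dagger(kd_BI_X+J)V,\qquad
J=\sum_{\mu,\nu,\nu'}\ket\nu\!\bra{\nu'}\otimes\mathsf a^\dagger_{\mu\nu'}\mathsf a_{\mu\nu}.
\]
On the sector with $N\leq p$ particles of type $\mathsf a$, the operator $J$ is the sum of the $N$ swaps between $X$ and the $\nu$ index of a particle. By Lemma~\ref{lem:rep}(i) in the Appendix, $\ell+J>0$ and $\Tr_X[J^2/(\ell+J)]\leq p$. For every $z>0$,
\[
J\leq zI_X+\Big(1+\frac\ell z\Big)\frac{J^2}{\ell+J},
\]
as one checks separately for eigenvalues below and above $z$. Take $z=kd_B$, and use \eqref{eq:dom} and $V^\dagger I_XV\leq k_js_j$. The result is
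\[
V^\dagger JV\leq d_Bk\,k_js_j+d_Bs_j(1+k_j/k)p\leq3d_Bk\,k_js_j.
\]
Thus $\|Y_+\Pi_p\|^2\leq4k\,k_js_j/r$, and \eqref{eq:fock} gives $\E\|Y\|\leq C\sqrt{k\,k_js_j/r}$.

There are at most $\log(2r)$ nonempty blocks. By \eqref{eq:dyadic} and the Cauchy--Schwarz inequality, their contributions sum to at most $C\sqrt{k\log(2r)/r}$.
\end{proof}

\section{Bounded Memory and Error Correction}

We now show that codes control arbitrary strategies. For the analysis we enlarge the classical record in two ways. We split every instrument element into Kraus operators and record their labels. We also measure the environment after each use with a fixed finite rank-one POVM $\{E_x\}$ that forms a weighted projective $2$-design. The strategy ignores the extra entries, so the distribution of its estimate is unchanged.

Divide the uses into \emph{windows} of length $T$, adding fewer than $T$ dummy uses if necessary. Fix a window and the record that precedes it. Let $\Omega_t$ be the set of records produced within the window before its $t$th use, and let $\Omega_{T+1}$ be the set of records of the entire window. Each $\omega\in\Omega_t$ determines a Kraus operator $K_\omega(\theta)$ on $RA$; the trivial final output is embedded in $RA$. With $K_\omega=K_\omega(0)$, we have
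\[
\sum_{\omega\in\Omega_t}K_\omega^\dagger K_\omega=I.
\]
Put $\Omega=\Omega_1\sqcup\dots\sqcup\Omega_T$. For $K_\omega\neq0$ define
\begin{equation}
q_\omega=\frac{\|K_\omega\|_2^2}{M},\qquad
\sigma_\omega=\frac{\Tr_{RB}[U_0K_\omega K_\omega^\dagger U_0^\dagger]}{\|K_\omega\|_2^2}.
\end{equation}
These are the probability of $\omega$ and the next state of the environment when the window starts with maximally mixed memory. Terms with $K_\omega=0$ are omitted in this section.

The first lemma says that, given the record, the environment is usually decoupled from the initial contents of the memory. Its proof adapts the conditioning method of \cite{BPH}.

\begin{lemma}\label{lem:decouple}
Let $\varphi$ be any pure state of $RA$ and a reference $F$. Set $\rho^\omega_{EF}=\Tr_{RB}[U_0K_\omega\varphi K_\omega^\dagger U_0^\dagger]$. Then
\begin{equation}
\frac1T\sum_{\omega\in\Omega}\big\|\rho^\omega_{EF}-\sigma_\omega\otimes\rho_F^\omega\big\|_1\leq\Delta\coloneqq3r\sqrt{m/T}.
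\end{equation}
\end{lemma}

\begin{proof}
Using relative entropy in nats, let $D_t=\sum_{\omega\in\Omega_t}D(\rho_F^\omega\|q_\omega\varphi_F)$. Then $D_1=0$. Also $D_{T+1}\leq\ln M$, because $\rho^\omega_F\leq\|K_\omega\|^2\varphi_F\leq Mq_\omega\varphi_F$.

Write $\rho_F^{\omega x}=\Tr_E[E_x\rho_{EF}^\omega]$ and $\sigma_\omega(x)=\Tr[E_x\sigma_\omega]$. Discard the instrument outcome that follows $x$. Data processing and expansion of the logarithms give
\[
D_{t+1}\geq\sum_{\omega\in\Omega_t,\,x}D\big(\rho_F^{\omega x}\|q_\omega\sigma_\omega(x)\varphi_F\big)
=D_t+\sum_{\omega\in\Omega_t,\,x}D\big(\rho_F^{\omega x}\|\sigma_\omega(x)\rho_F^\omega\big).
\]
Summing over $t$ and applying Pinsker's inequality, we find
\[
\frac1T\sum_{\omega\in\Omega,\,x}\|\rho_F^{\omega x}-\sigma_\omega(x)\rho_F^\omega\|_1\leq\sqrt{\frac{2\ln M}{T}}.
\]
Finally, a $2$-design reconstructs any operator as
\[
Z_{EF}=\sum_x\Big((r+1)\frac{E_x}{\Tr E_x}-I\Big)\otimes\Tr_E[E_xZ].
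\]
The first tensor factor has trace norm $2r-1$, which proves the claim.
\end{proof}

We say that a strategy \emph{has $(T,w,\delta)$-costs} if the following holds for every window and preceding record. There are continuous real functions $\mu_\omega(g)$ and $c_\omega(g)\geq0$, both bounded in absolute value by $\|H(g)\|$, such that $\E\,c_\omega(g)\leq w$ and, for all $g\in\mathbb R^D$,
\begin{equation}\label{eq:cost}
\pm\sum_{\omega\in\Omega}K_\omega^\dagger\big(H(g)-\mu_\omega(g)\big)K_\omega
\leq\sum_{\omega\in\Omega}c_\omega(g)K_\omega^\dagger K_\omega+T\delta\|H(g)\|\,I.
\end{equation}
We set $\mu_\omega=c_\omega=0$ when $K_\omega=0$. Every strategy trivially has $(1,\E\|H(g)\|,0)$-costs.

\begin{proposition}\label{prop:cost}
\emph{(i)} Fix an analytic family, an ancilla dimension $a$, and $\delta>0$. There is a $T$ such that every strategy with ancilla dimension $a$ has $(T,w_a,\delta)$-costs.

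\emph{(ii)} For the tomographic family, every strategy with $m\leq r^2$ qubits has $(T,w,\delta)$-costs with
\[
T=r^6,\qquad w=Cm^{1/4}\sqrt{\log(2r)/r},\qquad\delta=4/\sqrt r.
\]
\end{proposition}

\begin{proof}
(i) For an operator $K$ on $RA$ with $\|K\|_2=1$, let $e(K)$ be the trace-norm distance between the $EF$ marginal of $\sqrt M\,U_0K\ket\Phi$ and the product of its marginals. This function is continuous on a compact sphere. Its zero set $\mathcal Z$ consists of those $K$ whose range is a code, and it contains all operators of rank one on the sphere. By compactness, for every $\delta'>0$ there is a finite $\Lambda$ with
\[
\operatorname{dist}_2(K,\mathcal Z)\leq\delta'+\Lambda e(K).
\]
Apply Lemma~\ref{lem:decouple} with $\varphi=\Phi$. It gives operators $\widetilde K_\omega$ whose ranges are codes, with $\|\widetilde K_\omega\|_2=\|K_\omega\|_2$ and
\[
\frac1T\sum_{\omega\in\Omega}\|K_\omega\|_2\,\|K_\omega-\widetilde K_\omega\|_2\leq M(\delta'+\Lambda\Delta).
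\]
Let $\mu_\omega(g)\pm c_\omega(g)$ be the extreme eigenvalues of $H(g)$ compressed to the range of $\widetilde K_\omega$. Then $\E\,c_\omega\leq w_a$, and \eqref{eq:cost} holds without an error term for the $\widetilde K_\omega$. Replacing them by the $K_\omega$ costs at most $6TM(\delta'+\Lambda\Delta)\|H(g)\|$. Choose $\delta'$ small and then $T$ large.

(ii) Here $U_0=I$, and we use the minimax argument of \cite{KSW}. Let $\ket{\sigma_\omega}_{E'E}$ purify $\sigma_\omega$. For each $\varphi$, Uhlmann's theorem, the Powers--St{\o}rmer inequality and Lemma~\ref{lem:decouple} give contractions $W_\omega:RAE'\to RB$ such that
\[
\frac1T\sum_{\omega\in\Omega}\operatorname{Re}\,\bra\varphi K_\omega^\dagger W_\omega\big(K_\omega\ket\varphi\otimes\ket{\sigma_\omega}\big)\geq1-\frac\Delta2.
\]
The left side is affine in the tuple $(W_\omega)$ and in the reduced state $\varphi_{RA}$. Both range over compact convex sets, so the minimax theorem provides one tuple that works for all $\varphi$.

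Enlarge the output ancilla by a direct sum and dilate each $W_\omega$ to an isometry. The overlap does not change, and $V_\omega=W_\omega(\,\cdot\otimes\ket{\sigma_\omega})$ is a code of dimension $M$. The two isometries
\[
T^{-1/2}\sum_{\omega\in\Omega}\ket\omega\otimes K_\omega,\qquad
T^{-1/2}\sum_{\omega\in\Omega}\ket\omega\otimes V_\omega K_\omega
\]
differ by at most $\sqrt\Delta$ in norm. Hence \eqref{eq:cost} holds with $\mu_\omega=0$, $c_\omega(g)=\|V_\omega^\dagger H(g)V_\omega\|$ and $\delta=2\sqrt\Delta$. For $T=r^6$ we have $\Delta\leq3/r$, and Proposition~\ref{prop:width} bounds $\E\,c_\omega$.
\end{proof}

\section{Single-letter Heisenberg Bound}

The costs are small for a direction independent of the record. An adaptive strategy, however, correlates its record with the unknown parameter. We therefore perturb the true parameter in a fresh random direction and show that the probability of reporting the old value cannot fall too quickly. The argument is an analytic relative of the polynomial method \cite{BBCMW}.

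Fix a norm $|\cdot|$ on $\mathbb C^D$ such that $U_\theta$ extends holomorphically to $|\theta|<1$ with $\|U_\theta\|\leq3$. A large enough multiple of the Euclidean norm has this property. Choose $b$ with $\Pr[|g|>b]\leq1/20$. Let $S(\theta)$ denote the set of estimates that count as correct for $\theta$.

\begin{proposition}\label{prop:converse}
Suppose that an $n$-use strategy has $(T,w,\delta)$-costs, and let $\tau>0$ satisfy $T\tau b\leq1/10$. Suppose that its estimate lies in $S(\theta)$ with probability at least $2/3$ whenever $|\theta|\leq\tau b$. Define
\begin{equation}
p_*=\sup\ \Pr\big[\,|h_0+\beta g|\leq b\ \text{ and }\ e\in S(\tau(h_0+\beta g))\,\big],
\end{equation}
where the supremum is over estimates $e$, vectors $h_0\in\mathbb R^D$ and numbers $\beta\geq1/\sqrt5$. Then, for an absolute constant $C_0$,
\begin{equation}\label{eq:converse}
\ln\frac1{p_*}\leq C_0\Big[1+(n+T)\,\tau\,\big(w+\delta b+T\tau b^2\big)\Big].
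\end{equation}
\end{proposition}

\begin{proof}
Let $n'\leq n+T$ be the padded number of uses. Let $h,g$ be independent standard Gaussian vectors, and set $\theta_s=\tau(h+sg)$. A complete record $z$ has a holomorphic amplitude $\alpha_z(\theta)$, and its probability for real $\theta$ is $|\alpha_z(\theta)|^2$. Let $e_z$ be its estimate. Let $c_z$ and $\mu_z$ be the sums of $c_\omega(g)$ and $\mu_\omega(g)$ over its $n'$ uses.

If $|h|,|g|\leq b$, define the holomorphic function
\begin{equation}
f(s)=\sum_{z:\ e_z\in S(\tau h)}e^{-4\tau c_z}\,\alpha_z(\theta_s)\,\overline{\alpha_z(\theta_{\bar s})},\qquad|s|\leq2.
\end{equation}
Otherwise put $f=0$. We establish three estimates for $f$.

\emph{At the origin.} The record generated at $\theta_0$ is independent of $g$, so $\E\,c_z\leq n'w$. By Markov's inequality, $c_z\leq10n'w$ with probability at least $0.9$. With probability at least $0.6$, both $|h|,|g|\leq b$ and the estimate is correct. Therefore
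\begin{equation}\label{eq:origin}
\E f(0)\geq\tfrac12e^{-40n'\tau w}.
\end{equation}

\emph{On the interval $[1/2,1]$.} Given $h+sg$, the vector $h$ is Gaussian with covariance $s^2(1+s^2)^{-1}I\geq I/5$. It is also conditionally independent of the record generated at $\theta_s$. Dropping the factor $e^{-4\tau c_z}$ gives
\begin{equation}\label{eq:interval}
\E f(s)\leq p_*.
\end{equation}

\emph{On the disc.} Put $y=\operatorname{Im}s$. By the Cauchy--Schwarz inequality, $|f(s)|^2\leq G(s)G(\bar s)$, where
\[
G(s)=\sum_ze^{\tau(2y\mu_z-4c_z)}|\alpha_z(\theta_s)|^2.
\]
Cauchy's estimates give $\|H(g)\|\leq3b$, $\|U_{\theta_s}-U_0\|=O(\tau b)$, and
\[
U_{\theta_s}^\dagger U_{\theta_s}=I-2\tau yH(g)+O(\tau^2b^2).
\]
Consider one window. For $v\in\Omega_{T+1}$ let $x_v=\tau\sum_\omega(2y\mu_\omega-4c_\omega)$, where the sum is over the $T$ prefixes of $v$ in $\Omega$. Then $|x_v|=O(T\tau b)$. For each $t$, the column operator $(K_\omega(\theta_s))_{\omega\in\Omega_t}$ is within $O(T\tau b)$ of its value at $\theta=0$. Expand $e^{x_v}$ and telescope over the uses, summing out the later outcomes by completeness. This gives
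\begin{multline*}
\sum_ve^{x_v}K_v(\theta_s)^\dagger K_v(\theta_s)\\
=I+\tau\sum_{\omega\in\Omega}K_\omega^\dagger\big[-2y(H(g)-\mu_\omega)-4c_\omega\big]K_\omega+O(T^2\tau^2b^2),
\end{multline*}
with an absolute constant in the operator-norm remainder. Since $|y|\leq2$, inequality \eqref{eq:cost} bounds this operator by $1+CT\tau(\delta b+T\tau b^2)$. The bound is uniform in the preceding record, so we may apply it to the windows from last to first. Thus
\begin{equation}\label{eq:disc}
|f(s)|\leq\Xi\coloneqq\exp\big[Cn'\tau(\delta b+T\tau b^2)\big].
\end{equation}

To combine the estimates, consider the disc $|s|<2$ slit along $[1/2,1]$. Let $\kappa\in(0,1)$ be the harmonic measure of the slit seen from zero, and let $\nu$ be the normalized restriction of that measure to the slit. Both are universal. Subharmonicity of $\ln|f|$, \eqref{eq:disc} and concavity of the logarithm give
\[
\frac{f(0)}\Xi\leq\Big(\int\frac{f(s)}{\Xi}\,d\nu(s)\Big)^{\kappa}.
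\]
Take expectations, and use Jensen's inequality, \eqref{eq:interval} and $\Xi\geq1$. We obtain $\E f(0)\leq\Xi\,p_*^\kappa$. Comparison with \eqref{eq:origin} proves \eqref{eq:converse}.
\end{proof}

\begin{theorem}\label{thm:general}
Fix an analytic family with $D$ parameters, an ancilla dimension $a$, a neighborhood $\Theta$ of zero, and $w>w_a$. For all sufficiently large $n$, every $n$-use strategy with ancilla dimension $a$ satisfies
\begin{equation}
\sup_{\theta\in\Theta}\ \Pr_\theta\left[\|\hat\theta-\theta\|_2>\frac{c\,D^{3/2}}{n\,w}\right]\geq\frac13.
\end{equation}
\end{theorem}

\begin{proof}
Choose $\delta$ with $w_a+\delta b<w$, and take $T$ from Proposition~\ref{prop:cost}(i). Let $\tau=D/(nw)$, and let $S(\theta)$ be the Euclidean ball of radius $c\tau\sqrt D$ about $\theta$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/D)^{D/2}$, so $p_*\leq(4c)^D$.

If the conclusion failed for large $n$, Proposition~\ref{prop:converse} would apply and give $\ln(1/p_*)\leq2C_0D$. This is impossible for $c=e^{-3C_0}/4$.
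\end{proof}

A positive definite real weight matrix can be absorbed by a linear change of parameters. If $w_a=0$, the theorem excludes Heisenberg scaling with ancilla dimension $a$. When the RLD Fisher information of every parameter is finite, the generators lie in the Kraus span \cite{ZJ}, and \eqref{eq:KL} gives $w_a=0$ for all $a$. The condition $w_a=0$ is thus a memory-dependent extension of the no-go condition of \cite{KW}.

\section{Evaluating Bounds for Channel Tomography}

\begin{theorem}\label{thm:tomo}
There are absolute constants $c,C>0$ such that the following holds for all $d_B\geq2$, $r\geq1$ and $d=d_Br$.

\emph{(i)} If $0<\varepsilon\leq cr^{-7}$ and $m\geq\log d$, then
\begin{equation}
n_1(\varepsilon,m)\geq\frac{c\,d^2}{\varepsilon}\max\left\{1,\ \frac{(r^2/m)^{1/4}}{\sqrt{\log(2r)}}\right\}.
\end{equation}

\emph{(ii)} If $0<\varepsilon\leq1$ and $m\geq C\log d$, then
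\begin{equation}
n_\diamond(\varepsilon,m)\leq\frac{C\,d^2}{\varepsilon}\Big(1+\frac{r^2}m\Big)^{1/4}\log^7d+d^C.
\end{equation}
\end{theorem}

Since $n_1\leq n_\diamond$, the two parts give \eqref{eq:law} in both norms.

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:tomo}(i)]
Use the family \eqref{eq:tomofamily} with $|\theta|=\|H(\theta)\|$. Then $b$ is an absolute constant. The normalized Choi state on $BB'E'$ satisfies
\begin{equation}\label{eq:choi}
\|\Gamma_\theta-\Gamma_0-\mathcal L(\theta)\|_1\leq2|\theta|^2,\qquad
\mathcal L(\theta)=i\Tr_E\big[H(\theta)\Phi-\Phi H(\theta)\big].
\end{equation}

We first show that $\E\|\mathcal L(g)\|_1\geq c_1$ for an absolute $c_1>0$. Let $H'$ be the partial transpose of $H(g)$ on $E$, acting on $BE'$. It has the same distribution as $H(g)$. Direct computation gives
\[
(I-\Phi_{BB'})\,\mathcal L(g)\,\Phi_{BB'}=\frac irZ,\qquad Z=(I-\Phi_{BB'})H'\Phi_{BB'}.
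\]
Here $\E\|Z\|\leq C$ and $\E\|Z\|_2^2=r(1-d_B^{-2})\geq3r/4$. A centered Gaussian vector obeys $(\E\|Z\|_2)^2\geq c\,\E\|Z\|_2^2$. Since $\|Z\|_2^2\leq\|Z\|_1\|Z\|$, the Cauchy--Schwarz inequality yields $\E\|Z\|_1\geq cr$, as required.

Next, $\|\mathcal L(\theta)\|_1\leq2\|H(\theta)\ket\Phi\|=2\|\theta\|_2/d$. Gaussian concentration therefore gives
\begin{equation}\label{eq:ball}
\Pr\big[\|\mathcal L(g)\|_1\leq c_1/2\big]\leq e^{-cd^2}.
\end{equation}

Let $S(\theta)$ be the set of estimates whose Choi state is within $\varepsilon$ of $\Gamma_\theta$. By \eqref{eq:choi}, any two points $g,g'$ of the event that defines $p_*$ satisfy
\[
\|\mathcal L(g-g')\|_1\leq2\sqrt5\,(\varepsilon/\tau+2\tau b^2).
\]
Take $\tau=C_1\varepsilon$, with $C_1$ large and $\varepsilon$ below a small constant, so that the right side is at most $c_1/2$. By Anderson's inequality, translating a symmetric convex set does not increase its Gaussian measure. Hence \eqref{eq:ball} gives $p_*\leq e^{-cd^2}$.

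For $m\leq r^2$, apply Proposition~\ref{prop:converse} with the costs of Proposition~\ref{prop:cost}(ii). The assumption $\varepsilon\leq cr^{-7}$ ensures $T\tau b\leq1/(10r)$. We find
\[
cd^2\leq C+Cn\varepsilon\,m^{1/4}\sqrt{\log(2r)/r}.
\]
For arbitrary $m$, the trivial costs give $cd^2\leq C+Cn\varepsilon$. These inequalities prove the claim for all $d$ above an absolute constant.

For the remaining $d$ it suffices to show $n\geq c/\varepsilon$. The bound on $\E\|\mathcal L(g)\|_1$ and \eqref{eq:choi} provide two channels at Choi distance greater than $2\varepsilon$ and diamond distance $O(\varepsilon)$. By the triangle inequality over the uses, distinguishing them requires $n\geq c/\varepsilon$.
\end{proof}

\subsection{Upper Bound}

The algorithm uses a code to make several stored systems evolve under a compression of the unknown generator, including its action on the discarded system $E$. This is a sequential, first-order counterpart of the simulation of dilations in \cite{CYZ,GMZFL}.

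\begin{lemma}\label{lem:copies}
Let $H$ be Hermitian on $BE$ with $\Tr_BH=0$ and $\|H\|\leq1$. Let $P$ be a projector on $E$ of rank $\kappa$, and put $X=B\otimes\operatorname{ran}P$. Fix $\gamma>0$ and an integer $\ell\geq22\kappa$.

There is a procedure, independent of $H$, that prepares $\kappa^2$ copies of $(e^{i\gamma PHP}\otimes I)\ket\Phi_{XX'}$ with total trace-norm error at most
\begin{equation}\label{eq:simerror}
C\big(\kappa\ell\gamma\|H\|^2+\|H\|+\gamma\kappa^2\|H\|\,2^{-\ell/2}\big).
\end{equation}
It uses the channel $\Tr_E[e^{iH}\cdot e^{-iH}]$ exactly $\lceil2\kappa\ell\gamma\rceil$ times and has $O(\kappa^2\log d)$ qubits of memory.
\end{lemma}

\begin{proof}
Let $N=\kappa^2$ and $L=(XX')^{\otimes N}$. For an operator $O$ on $BE$, write $\widehat O=\sum_{i=1}^N(POP)^{(i)}$. Let $\Pi$ be the projector of Lemma~\ref{lem:rep}(ii), acting on the $N$ factors $\operatorname{ran}P$. Define
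\[
V_1=(2\kappa\ell)^{-1/2}\sum_{i=1}^N\ket i\otimes T_i\Pi,
\]
where $T_i$ moves the $i$th copy of $X$ into the probe $A$ and places the other factors in the ancilla. Then $V_1^\dagger OV_1=\Pi\widehat O\Pi/(2\kappa\ell)$.

On operators $O$ on $\operatorname{ran}P$, consider the map
\[
O\longmapsto\frac{\Tr O}{\kappa}I_L-\frac{\Pi\widehat O\Pi}{2\kappa\ell}.
\]
Its Choi operator is positive by Lemma~\ref{lem:rep}(ii). The map therefore equals $V_2^\dagger OV_2$ for some $V_2:L\to R_2\otimes\operatorname{ran}P$ with $\dim R_2\leq\kappa\dim L$.

Set $V=V_1\oplus(V_2\otimes\ket\Phi_{BB'})$, with the direct sum taken in the ancilla. This is a code with $\sigma=P/\kappa$, and it occupies $O(\kappa^2\log d)$ qubits. Because $\Tr_BH=0$, the second summand receives no signal:
\[
V^\dagger HV=\frac{\Pi\widehat H\Pi}{2\kappa\ell}.
\]

Write $V=W(\,\cdot\otimes\ket\sigma_{E'E})$ with $W:LE'\to RB$ an isometry. One round consists of encoding with $V$, using the channel, inverting $W$ on its range, and discarding $E'$. Outside that range we output a fixed state. To first order the round is $\rho\mapsto\rho+i[V^\dagger HV,\rho]$. It is thus within $C\|H\|^2$ in diamond norm of conjugation by $e^{iV^\dagger HV}$. After $\lceil2\kappa\ell\gamma\rceil$ rounds we have implemented $e^{i\gamma\Pi\widehat H\Pi}$, up to the first two terms of \eqref{eq:simerror}.

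It remains to remove $\Pi$. The vector $\psi_t=e^{it\widehat H}\ket\Phi^{\otimes N}$ is maximally mixed on $X^{\otimes N}$. The marginal of $\widehat H\psi_t$ is at most $\|\widehat H\|^2$ times that state. Consequently
\[
\|(\widehat H-\Pi\widehat H\Pi)\psi_t\|\leq\|(I-\Pi)\widehat H\psi_t\|+\|\widehat H\|\,\|(I-\Pi)\psi_t\|\leq2N\|H\|\,2^{-\ell/2}.
\]
Duhamel's formula gives the last term of \eqref{eq:simerror}.
\end{proof}

We now halve the error repeatedly, following the bootstrap of \cite{HKOT}. Fix an integer $1\leq k\leq r$ and put $q=\lceil r/k\rceil$. Split $I_E$ into nonzero orthogonal projectors $P_1,\dots,P_q$ of rank at most $k$, and define
\[
\|Z\|_*=\max\Big\{\max_{i,j}\|P_iZP_j\|,\ \|Z\|/\sqrt q\Big\}.
\]
Let $U$ be a unitary dilation of the unknown channel. Call a unitary $\widetilde U$ \emph{$\delta$-accurate} if
\[
(I_B\otimes u)\,U\widetilde U^\dagger=e^{iK}
\]
for some unitary $u$ on $E$ and some Hermitian $K$ with $\|K\|_*\leq\delta$. The channels of $U$ and $\widetilde U$ then differ by at most $2\sqrt q\,\delta$ in diamond norm.

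\begin{lemma}\label{lem:halve}
Let $\delta\leq d^{-C}$ and $0<\xi\leq1/2$. From a $\delta$-accurate unitary one can obtain a $(\delta/2)$-accurate unitary with probability at least $1-\xi$. This takes $O(d^2\delta^{-1}\log^6d\,\log(1/\xi))$ uses and $O(k^2\log d)$ qubits.
\end{lemma}

\begin{proof}
Let $K_E=I_B\otimes\Tr_BK/d_B$ and $H=K-K_E$. Then $\Tr_BH=0$ and $\|H\|_*\leq2\delta$. After precomposition with $\widetilde U^\dagger$, the unknown channel is within $Cq\delta^2$ of $\Tr_E[e^{iH}\cdot e^{-iH}]$ in diamond norm. We first estimate $H$ as if Lemma~\ref{lem:copies} produced exact copies.

For $i<j$ take $P=P_i+P_j$, and for $i=j$ take $P=P_i$. Let $\kappa$ be its rank, $s=\kappa d_B$, and $H_P=PHP$. Then $\Tr H_P=0$ and $\|H_P\|\leq4\delta$. Put $\gamma=1/(16\delta)$.

Measure a copy of $(e^{il\gamma H_P}\otimes I)\ket\Phi$ with the uniform rank-one POVM. From its outcome $v$ define a matrix $Z_l$ by
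\[
(Z_l\otimes I)\ket\Phi=\big((s^2+1)\ket v\!\bra v-I\big)\ket\Phi.
\]
The operator in parentheses is the usual unbiased estimator of the measured state. If $\lambda_1,\dots,\lambda_s$ are the eigenvalues of $H_P$, it follows that
\begin{equation}\label{eq:mean}
\E Z_l=\frac1s\sum_{t=1}^se^{il\gamma(H_P-\lambda_t)}.
\end{equation}

Write $v=(Y\otimes I)\ket\Phi$. For Haar-distributed $v$, standard Gaussian tail bounds give $|\langle v|\Phi\rangle|\leq C\sqrt{\log d}/s$ and $\|Y\|\leq C\sqrt{\log d}$, except with probability $d^{-20}$. The actual distribution has density at most $s^2$ relative to Haar measure, and $\|Z_l\|\leq d^4$ always. We set $Z_l=0$ on the exceptional event, and we round $v$ to a sufficiently fine finite net. This ensures $\|Z_l\|\leq Cs\log d$ and changes \eqref{eq:mean} by at most $d^{-13}$ in norm.

To linearize, truncate the power series of $\arcsin$ in the identity $x=\arcsin(\sin x)$. Its coefficients are nonnegative and sum to $\pi/2$. Each odd power of $\sin x$ is a combination of functions $\sin lx$ whose coefficients have absolute sum one. We obtain real numbers $a_1,\dots,a_{l_0}$ with
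\[
\sum_l|a_l|\leq2,\qquad\Big|x-\sum_la_l\sin lx\Big|\leq2^{1-l_0}\quad\text{for }|x|\leq\tfrac12.
\]
Take $l_0=\lceil20\log d\rceil$. By \eqref{eq:mean} and $\Tr H_P=0$, the Hermitian matrix
\[
Z=\frac1\gamma\sum_{l=1}^{l_0}a_l\frac{Z_l-Z_l^\dagger}{2i}
\]
satisfies $\|\E Z-H_P\|\leq\delta d^{-7}$ and $\|Z\|\leq C\delta kd_B\log d$.

For each pair $i\leq j$, average $N_0=\lceil C_2(kd_B)^2\log^3d\rceil$ independent samples of $Z$, and keep the $(i,j)$ and $(j,i)$ blocks. These blocks form a Hermitian estimate $\widetilde H$. Its bias has $*$-norm at most $\delta d^{-6}$.

The matrix Hoeffding inequality \cite{Tropp} states that independent centered Hermitian $d\times d$ matrices with $X_t^2\leq A_t^2$ satisfy
\[
\Pr\Big[\big\|\textstyle\sum_tX_t\big\|\geq x\Big]\leq2d\exp\big(-x^2/(8\|\textstyle\sum_tA_t^2\|)\big).
\]
For a single pair, $\|\sum A_t^2\|\leq C\delta^2/(C_2\log d)$. For the whole matrix the bound is larger by a factor $q$, since each $P_i$ occurs in $q$ pairs. With $C_2$ large, a union bound gives $\|\widetilde H-H\|_*\leq\delta/12$ with probability at least $0.95$.

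We prepare the copies using Lemma~\ref{lem:copies} with $\ell=\lceil C_3\kappa\log d\rceil$. Each copy costs $O(l_0\gamma\log d)$ uses. Since $qk\leq2r$, the total is
\[
O(q^2N_0\,l_0^2\,\gamma\log d)=O(d^2\delta^{-1}\log^6d).
\]
There are $d^{O(1)}$ runs. Their total error, including the discrepancy $Cq\delta^2$ per use, is at most $d^{O(1)}(C_3\delta+d^{-C_3/2})$. Choose $C_3$ and then the exponent in $\delta\leq d^{-C}$ so that this is at most $0.05$. The actual experiment then succeeds with probability at least $0.9$.

Repeat it $O(\log(1/\xi))$ times, and select an estimate that is within $\delta/6$ of a majority of the estimates in $*$-norm. With probability at least $1-\xi$, such an estimate exists and has $\|\widetilde H-H\|_*\leq\delta/4$. In that case
\[
e^{-iK_E}e^{iK}e^{-i\widetilde H}=e^{iK'},\qquad\|K'-(H-\widetilde H)\|\leq Cq\delta^2\leq\delta/4.
\]
Hence $e^{i\widetilde H}\widetilde U$ is $(\delta/2)$-accurate.
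\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tomo}(ii)]
Let $k\leq r$ be the largest integer for which Lemma~\ref{lem:halve} fits in $m$ qubits. Then
\[
\sqrt q\leq C(1+r^2/m)^{1/4}\log^{1/4}d.
\]
Let $\delta_0=d^{-C}$ be the threshold in that lemma. Single-copy tomography of the Choi state uses $2\log d$ qubits. With $d^{O(1)}$ uses and probability $0.9$, it finds a unitary $\widetilde U$ whose channel is within $\delta_0^2/(4d)$ of the true channel in Choi trace norm. Uhlmann's theorem gives $u$ with $\|(I\otimes u)U-\widetilde U\|_2\leq\delta_0/2$. Thus $\widetilde U$ is $\delta_0$-accurate.

Apply Lemma~\ref{lem:halve} until $2\sqrt q\,\delta\leq\varepsilon$. Number the stages $j=1,2,\dots$ backward from the last, and give stage $j$ failure probability $2^{-j}/10$. Its cost is
\[
O\big(j\,2^{-j}\,d^2\sqrt q\,\varepsilon^{-1}\log^6d\big).
\]
The costs sum to the stated bound, and the total failure probability is at most $0.2$.
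\end{proof}

\section{Summary and Conclusion}

We showed that a sequential strategy with bounded memory is controlled by the error-correcting codes that its memory can hold. This gave a single-letter asymptotic bound for analytic channel families, which remains informative when the RLD Fisher information is infinite. For tomography at Kraus rank $d/d_B$, with inverse-polynomially small error and at least logarithmic memory, we matched the lower bound up to powers of $\log d$. In that regime the number of uses falls as the fourth root of the memory until the memory reaches about $r^2$ qubits.

We have not determined the tradeoff at constant accuracy or at Kraus rank above $d/d_B$, and we have not optimized the logarithmic factors. It would also be useful to know for which other families the code width gives the correct Heisenberg constant.

\appendix

\section{Technical Lemma}

Both parts of the next lemma follow from Schur--Weyl duality \cite{FH}. The first uses Kerov's transition probabilities \cite{Kerov}. The operator in the second is familiar from port-based teleportation \cite{SSMH}.

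\begin{lemma}\label{lem:rep}
\emph{(i)} Let $X=\mathbb C^\ell$, and let $J$ be the sum of the swaps between $X$ and $N$ further copies of $\mathbb C^\ell$. Then $\ell+J>0$ and
\[
\Tr_X\frac{J^2}{\ell+J}\leq N\,I.
\]

\emph{(ii)} Let $N=\kappa^2$, and let $\ell\geq22\kappa$ be an integer. There is a projector $\Pi$ on $(\mathbb C^\kappa)^{\otimes N}$ with $\kappa^{-N}\Tr[I-\Pi]\leq2^{-\ell}$ and
\[
\sum_{x,y=1}^\kappa\ket x\!\bra y\otimes\Pi\Big(\sum_{i=1}^N\ket x\!\bra y^{(i)}\Big)\Pi\leq2\ell\,I.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Q_\lambda$ be the irreducible representation of the relevant unitary group with highest weight $\lambda$. Let $f^\lambda$ be the number of standard tableaux of shape $\lambda$.

(i) For $\lambda\vdash N$, the product $\mathcal Q_\lambda\otimes X$ is the direct sum of the $\mathcal Q_{\lambda'}$, where $\lambda'$ adds one box to $\lambda$ and has at most $\ell$ rows. On this summand $J$ equals the content $j$ of the added box, and $j\geq1-\ell$. By Schur's lemma and the hook-content formula, the partial trace over $X$ of the projector onto the summand is the scalar
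\[
\frac{\dim\mathcal Q_{\lambda'}}{\dim\mathcal Q_\lambda}=\frac{(\ell+j)f^{\lambda'}}{(N+1)f^\lambda}.
\]
The sum of $f^{\lambda'}$ over all ways to add a box is $(N+1)f^\lambda$. Hence $\Tr_X(\ell+J)^{-1}\leq I$. The claim follows from $\Tr_XJ=NI$ and
\[
\frac{J^2}{\ell+J}=J-\ell+\frac{\ell^2}{\ell+J}.
\]

(ii) Let $\Pi$ project onto the diagrams with $\lambda_1<\ell$. Let $\Upsilon$ denote the displayed operator with the projectors omitted. The quadratic Casimir has the value $c_2(\lambda)=\sum_i\lambda_i(\lambda_i+\kappa+1-2i)$ on $\mathcal Q_\lambda$. On the product of the dual defining representation with $\mathcal Q_\lambda$, it equals $c_2(\lambda)+\kappa-2\Upsilon$.

The summands of this product have highest weights $\lambda-e_j$, where $e_j$ is a coordinate vector. The eigenvalues of $\Upsilon$ are therefore among the numbers $\lambda_j+\kappa-j$. On the range of $\Pi$ these are at most $\ell+\kappa\leq2\ell$.

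In the maximally mixed state, $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of a uniform word in $\{1,\dots,\kappa\}^N$ (see \cite{OW}). A union bound gives
\[
\Pr[\lambda_1\geq\ell]\leq\binom N\ell\binom{\ell+\kappa-1}{\ell}\kappa^{-\ell}\leq\Big(\frac{4e\kappa}\ell\Big)^\ell\leq2^{-\ell}.
\]
\end{proof}

\end{document}
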